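# The Sharp Deterministic Complexity of Best Approximation along a Puiseux Path, Attained by a Prediction-Correction Hybrid Steepest-Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone Lipschitz variational inequalities over the fixed point set of a nonexpansive mapping $T$, assuming that the regularization path has a Puiseux expansion of known order and range. Every finite-dimensional semialgebraic problem has such an expansion for some order and range. We construct a prediction-correction hybrid steepest-descent method with predetermined coefficients whose error after $N$ steps is at most $\exp(-(1+o(1))\sqrt{\Gamma N})$, where $\Gamma$ is an explicit integral. For best approximation problems in this class, in unrestricted dimension, no deterministic method with $N$ evaluations of $T$ improves on its worst-case error by more than a power of $N$. The deterministic complexity is therefore $(1+o(1))\Gamma^{-1}\ln^2(1/\varepsilon)$. For general operators it is determined asymptotically within a factor of two. The lower bound holds even for semialgebraic mappings, in a dimension that grows with $N$.

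## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive with $K=\operatorname{Fix}(T)\ne\emptyset$, and $F$ is $\kappa$-Lipschitz and $\eta$-strongly monotone on $H$. The problem $\mathrm{VI}(F,K)$ asks for the unique $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad \forall x\in K.\tag{1}$$

If $\kappa=\eta$, then $F(x)=\eta(x-u)$ for some $u$, and $x^*=P_K(u)$. We call this the best approximation case.

Yamada's hybrid steepest-descent method [2] avoids $P_K$ by applying

$$T_\lambda x=Tx-\lambda F(Tx)$$

with steps $\lambda$ tending to zero. Xu and Kim [3] weakened its parameter conditions, and Ding et al. [4] gave a three-step version. The prediction-correction and relaxed hybrid steepest-descent (PRH) method [5] was designed to reuse information already computed. H. Xu [1] proved its convergence under a second parameter condition, compared the two conditions on a correlation matrix problem, and left the choice of parameters open. Behind this work lies a more basic question: what is the best possible use of the history of the iteration, and how fast is the resulting method?

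Exact answers are known for the residual $\|x-Tx\|$; see Lieder [6], Park and Ryu [7], and, for Halpern iterations in normed spaces, Bravo et al. [8]. A small residual does not locate $x^*$, however. For the distance to $x^*$, Barros et al. [9] obtained polynomial rates under a Hölder error bound.

We use instead the regularity of the path $x(\lambda)$ of fixed points of $T_\lambda$. Suppose that

$$x(\lambda)=x_0+\sum_{j\ge0}a_j(\lambda/r)^{j/q}\quad(0<\lambda<r),\qquad \sum_{j\ge0}\|a_j\|^2\le R^2,\tag{2}$$

where $x_0$ is the starting point, $q$ is a positive integer, and $0<r\le\eta/(2\kappa^2)$. Every semialgebraic problem, including the test problem of [1], satisfies (2) for some $q,r,R$.

Extrapolating along such a path is an established idea. Examples are Richardson extrapolation in a regularization parameter [10] and the power series endgame of Morgan et al. [11]; see also [12] on Puiseux expansions of central paths. Combined with estimates for extrapolation from inexact data [13], it suggests that $O(\ln^2(1/\varepsilon))$ steps suffice. It does not tell us whether a method that queries $T$ adaptively, anywhere in $H$, can do better.

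Our contribution is the lower bound against all such deterministic methods, together with a method that attains it. In the best approximation case, with $H$ infinite-dimensional and $q,r$ known, the number of evaluations of $T$ that is necessary and sufficient for error $\varepsilon R$ on the class (2) is

$$\frac{1+o(1)}{\Gamma}\ln^2\frac1\varepsilon,\qquad \Gamma=2\int_0^1\ln\frac1{1-\eta rs^q}\cdot\frac{1-s}{s(1+s)}\,ds .$$

Each iteration of the optimal method makes one linear prediction from the history and one hybrid steepest-descent correction.

The coefficient recursion has the form of Kalman's filter [14], read deterministically as in Schweppe [15]. The lower bound uses the resisting oracle and rotation ideas of Nemirovsky and Yudin [16] and adapts the minimax proof of Kirszbraun's theorem. Balayage and the discretization of potentials are classical [17, 18].

Section 2 collects lemmas. Section 3 gives the method and its rate, and Section 4 proves optimality. Section 5 returns to the PRH method and the matrix problem of [1], and Section 6 contains the conclusions.

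## 2. Preliminaries

The first lemma is a standard form of Browder's theorem [19].

**Lemma 1.** *For $\lambda>0$, $T_\lambda$ has Lipschitz constant at most $(1-2\eta\lambda+\kappa^2\lambda^2)^{1/2}$. For $\lambda\le\eta/(2\kappa^2)$ it has a unique fixed point $x(\lambda)$, and $x(\lambda)\to x^*$ as $\lambda\to0$.*

*Proof.* The constant follows by expanding the square, and it is at most $1-\eta\lambda/2$ in the stated range. Since $T_\lambda x^*=x^*-\lambda F(x^*)$, we get

$$\tfrac\eta2\|x(\lambda)-x^*\|^2\le\langle F(x^*),x^*-x(\lambda)\rangle.$$

Thus the path is bounded and $x(\lambda)-Tx(\lambda)\to0$. Its weak cluster points lie in $K$ by the demiclosedness principle, and (1) finishes the proof. □

**Lemma 2** (see [20]). *A bounded semialgebraic function on $(0,r_0)$ is, near $0$, the sum of a convergent power series in $\lambda^{1/q}$ for some positive integer $q$.*

**Lemma 3** (see [21]). *A nonexpansive semialgebraic mapping from a subset of $\mathbb R^m$ into $\mathbb R^n$ has a nonexpansive semialgebraic extension to $\mathbb R^m$.*

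For a bounded, positive, invertible operator $G$, a vector $k\ne0$, and $0<\beta\le1$, put

$$\mathcal U_{k,\beta}(G)=G-(1-\beta^2)\frac{Gk\otimes Gk}{\langle Gk,k\rangle}.$$

**Lemma 4.** *The operator $G^+=\mathcal U_{k,\beta}(G)$ satisfies*

$$(G^+)^{-1}=G^{-1}+\frac{\beta^{-2}-1}{\langle Gk,k\rangle}\,k\otimes k,\qquad \langle G^+k,k\rangle=\beta^2\langle Gk,k\rangle,\qquad \beta^2G\le G^+\le G.$$

*Moreover, $\mathcal U_{k,\beta}$ is order preserving and positively homogeneous, and $\mathcal U_{k,\beta}\circ\mathcal U_{k,\beta'}=\mathcal U_{k,\beta\beta'}$.*

*Proof.* The identities follow by direct multiplication, and the inequalities follow from the Cauchy–Schwarz inequality. The formula for the inverse shows that order is preserved. □

We identify a real sequence $f\in\ell^2$ with the function $f(s)=\sum_{j\ge0} f_js^j$. Its norm is the normalized $L^2$ norm on the unit circle. With $k_s=(1,s,s^2,\dots)$ we have $f(s)=\langle f,k_s\rangle$ and $\langle k_s,k_t\rangle=1/(1-st)$. Put

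$$\varphi(s,t)=\ln\left|\frac{1-st}{s-t}\right|,\qquad U^\nu(s)=\int\varphi(s,t)\,d\nu(t),\qquad \psi(\sigma)=\ln\frac{(1+\sigma)^2}{4\sigma}.$$

Call a positive measure on $[0,1]$ *admissible* if it has a density in $L^{3/2}$. We have $0\le\varphi(s,t)\le\ln(1/|s-t|)$. Hence, for admissible $\nu$, the potential $U^\nu$ is bounded and continuous on $[0,1)$, and $\sup_s\int\varphi(s,t)^2d\nu(t)<\infty$.

**Lemma 5.** *For $0<\sigma\le1$ there are admissible measures $\omega_\sigma$ carried by $[\sigma,1]$, with $\omega_1=0$, such that*

1. *$U^{\omega_\sigma}(s)=\ln(1/s)$ on $[\sigma,1)$;*
2. *$U^{\omega_\sigma}(0)=\int\ln(1/t)\,d\omega_\sigma(t)=\psi(\sigma)$;*
3. *$U^{\omega_\sigma}\ge U^{\omega_{\sigma'}}$ when $\sigma\le\sigma'$.*

*Proof.* For $\sigma<1$, let $\Omega_\sigma$ be the unit disc slit along $[\sigma,1)$. Let $\omega_\sigma$ be the part on the slit of its harmonic measure at $0$. The function

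$$\chi_\sigma(s)=\frac{\sigma}{(1+\sigma)^2}\cdot\frac{(1+s)^2}{s}\tag{3}$$

maps $\Omega_\sigma$ conformally onto the complement of $[0,1]$ in the Riemann sphere, sending $0$ to $\infty$. So $\omega_\sigma$ is a pullback of part of the arcsine law, and its density is $O((s-\sigma)^{-1/2})$.

Let $h_\sigma$ be the Green function of $\Omega_\sigma$ with pole $0$, extended by zero to the slit. The Poisson–Jensen formula [17] and continuity give $U^{\omega_\sigma}(s)=\ln(1/s)-h_\sigma(s)$. This proves the first assertion, and also the third, since Green functions increase with the domain. The second follows from $h_\sigma(s)=\ln|4\chi_\sigma(s)|+o(1)$ as $s\to0$. □

The *$n$-nodes* of a nonzero admissible measure $\nu$ are points $t_i$ with $\nu([0,t_i])=i/n$, for $1\le i<n\nu([0,1])$.

**Lemma 6.** *Let $0\le G\le I$ on $\ell^2$ and $v(s)=((1-s^2)\langle Gk_s,k_s\rangle)^{1/2}$. For large $n$, the $n$-nodes of $\nu$ satisfy*

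$$\sup_{0\le s<1}e^{nU^\nu(s)}v(s)\le e^{C\sqrt n}\Big(1+\max_ie^{nU^\nu(t_i)}v(t_i)\Big),$$

*where $C$ and the threshold for $n$ depend only on $\nu$.*

*Proof.* Let $B(s)=\prod_l(s-t_l)/(1-t_ls)$, and let $B_i$ omit the $i$th factor. Then

$$\frac{1-B(s)B(t)}{1-st}=\sum_i\frac{1-t_i^2}{1-t_is}\,\frac{B_i(s)}{B_i(t_i)}\,\frac1{1-t_it}.$$

Indeed, as functions of $s$, both sides are proper fractions with denominator $\prod_l(1-t_ls)$, and they agree at the nodes. Read this as an identity between elements of $\ell^2$ in the variable $t$, and apply $G^{1/2}$. Since $\|Bk_s\|=\|k_s\|$ and $(1-s^2)(1-t^2)\le(1-st)^2$, we obtain

$$v(s)\le|B(s)|+\sum_i\frac{|B_i(s)|}{|B_i(t_i)|}v(t_i).\tag{4}$$

The nodes divide $[0,1]$ into cells of mass $1/n$, except that the last may be lighter. The function $\varphi(s,\cdot)$ decreases away from $s$ on each side. Comparing each $t_l$, $l\ne i$, with its adjacent cell on the side of $t_i$ gives

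$$-\ln|B_i(t_i)|\le nU^\nu(t_i).$$

Comparing it instead with its adjacent cell on the side away from $s$ uses all cells but two. Each of these contributes $O(\sqrt n)$ to $nU^\nu(s)$, by the Cauchy–Schwarz inequality. Hence

$$-\ln|B(s)|\ge-\ln|B_i(s)|\ge nU^\nu(s)-O(\sqrt n).$$

Insert these estimates into (4), which has $O(n)$ terms. □

## 3. Convergence Theorem

**Condition 7.** The expansion (2) holds with a positive integer $q$, with $0<r\le\eta/(2\kappa^2)$, and with $R>0$.

Define

$$c(s)=-\tfrac12\ln\big(1-2\eta rs^q+\kappa^2r^2s^{2q}\big),\qquad \Gamma=2\int_0^1c(s)\frac{1-s}{s(1+s)}\,ds.\tag{5}$$

The function $c$ is strictly increasing on $[0,1]$, and $T_{rs^q}$ contracts by the factor $e^{-c(s)}$. Also

$$\tfrac34\eta rs^q\le c(s)\le\tfrac32\eta rs^q,\tag{6}$$

so $\Gamma$ is of order $\eta r/q^2$. Since $-\psi'(s)=(1-s)/(s(1+s))$, we have

$$\Gamma/2=\int_0^1c\,d(-\psi)=\int_0^1\psi\,dc.$$

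**Algorithm 8.** Choose a schedule $s_1,s_2,\dots\in(0,1)$, with repetitions allowed. Define operators on $\ell^2$ by $G_0=I$ and $G_n=\mathcal U_{k_{s_n},\,e^{-c(s_n)}}(G_{n-1})$. Their kernels $G_n(s,t)=\langle G_nk_s,k_t\rangle$ are computed from

$$G_0(s,t)=\frac1{1-st},\qquad G_n(s,t)=G_{n-1}(s,t)-\big(1-e^{-2c(s_n)}\big)\frac{G_{n-1}(s,s_n)G_{n-1}(s_n,t)}{G_{n-1}(s_n,s_n)}.\tag{7}$$

Put $h_n(s)=G_{n-1}(s,s_n)/G_{n-1}(s_n,s_n)$. For $n=1,2,\dots$, perform the following steps.

*Prediction*

Step 1: $\ y_n=x_0+\sum_{i<n}h_i(s_n)d_i$.

*Correction*

Step 2: $\ d_n=Ty_n-rs_n^qF(Ty_n)-y_n$.

Step 3: $\ x_n=x_{n-1}+h_n(0)d_n$.

*Remark 9.* An iteration evaluates $T$ once and $F$ once. The coefficients depend only on $\eta,\kappa,q,r$ and the schedule, so they can be computed beforehand. The value of $R$ is not needed.

**Theorem 10.** *Under Condition 7, every schedule gives $\|x_N-x^*\|\le R\,G_N(0,0)^{1/2}$.*

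*Proof.* By Lemma 4,

$$G_n^{-1}=I+\sum_{i\le n}\tau_ik_{s_i}\otimes k_{s_i},\qquad 1+\tau_iG_{i-1}(s_i,s_i)=e^{2c(s_i)}.\tag{8}$$

On $H$-valued power series $f(s)=\sum f_js^j$ with square-summable coefficients, use the Hilbert norms

$$\|f\|_n^2=\sum_j\|f_j\|^2+\sum_{i\le n}\tau_i\|f(s_i)\|^2.$$

By (8), $\langle f,G_n(\cdot,s)a\rangle_n=\langle f(s),a\rangle$ for $a\in H$. In particular, $\|f(0)\|\le G_n(0,0)^{1/2}\|f\|_n$.

Let $e_n(s)=\sum_ja_js^j-\sum_{i\le n}h_i(s)d_i$. Then $\|e_0\|_0\le R$, and $e_n(0)=x^*-x_n$ by Lemma 1. It suffices to prove $\|e_n\|_n\le\|e_{n-1}\|_{n-1}$.

Write $\lambda=rs_n^q$ and

$$a=e_{n-1}(s_n)=x(\lambda)-y_n,\qquad b=e_n(s_n)=x(\lambda)-T_\lambda y_n.$$

Then $\|b\|\le e^{-c(s_n)}\|a\|$. We have $e_{n-1}=f+h_na$ and $e_n=f+h_nb$ with the same $f$, and $f(s_n)=0$. Both sums are therefore orthogonal for $\langle\cdot,\cdot\rangle_{n-1}$. With $g=G_{n-1}(s_n,s_n)$, it follows that

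$$\|e_n\|_n^2=\|f\|_{n-1}^2+\frac{1+\tau_ng}{g}\|b\|^2\le\|f\|_{n-1}^2+\frac{\|a\|^2}{g}=\|e_{n-1}\|_{n-1}^2.\qquad\square$$

The choice of parameters is now a scalar problem. Let

$$E_N=\inf_{s_1,\dots,s_N\in(0,1)}G_N(0,0)^{1/2}.$$

By Lemma 4, $E_N$ is positive and nonincreasing in $N$.

**Theorem 11.** *For fixed $\eta,\kappa,q,r$, one has $E_N=\exp(-(1+o(1))\sqrt{\Gamma N})$ as $N\to\infty$.*

*Proof.* Steps 1–3 bound every schedule. Steps 4 and 5 construct schedules that attain the bound.

*Step 1. A determinant inequality.* Fix a schedule of length $N$. For $0\le\sigma\le1$, put

$$\Lambda_\sigma=I+\sum_{s_i\ge\sigma}\tau_ik_{s_i}\otimes k_{s_i},\qquad u_\sigma(j)=\ln\min\{\langle\Lambda_\sigma f,f\rangle:f(s)=s^j+O(s^{j+1})\}.$$

Write $u=u_0$. Then $0\le u_\sigma\le u$, $u_1=0$, and $G_N(0,0)=e^{-u(0)}$.

Let $D_j$ be the determinant of the compression of $\Lambda_\sigma$ to the coordinates $j,j+1,\dots$. Schur's formula gives $D_j=e^{u_\sigma(j)}D_{j+1}$, and $D_j\to1$. Hence $\sum_ju_\sigma(j)=\ln\det\Lambda_\sigma$.

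Now add the rank-one terms in their original order. By (8), the $i$th term multiplies the determinant by $e^{2c(s_i)}$. If some earlier terms are omitted, the current inverse is larger, so this factor can only increase. Consequently

$$\sum_{j\ge0}\big(u(j)-u_\sigma(j)\big)\le2\sum_{s_i<\sigma}c(s_i).\tag{9}$$

*Step 2. For $0<\sigma<1$ and $j<l$,*

$$u_\sigma(j)\le u_\sigma(l)+2(l-j)\psi(\sigma)+\ln4.\tag{10}$$

Let $m=l-j$, and let $C_m$ be the Chebyshev polynomial of degree $m$. By (3), the Laurent polynomial $2e^{m\psi(\sigma)}C_m(2\chi_\sigma(s)-1)$ has lowest term $s^{-m}$. On the unit circle and on $[\sigma,1)$, the function $\chi_\sigma$ takes values in $[0,1]$, so this polynomial has modulus at most $2e^{m\psi(\sigma)}$ there. Multiplying the minimizer for $u_\sigma(l)$ by it proves (10).

*Step 3. Summation.* Put $A_l=l^{-1}\sum_{j<l}u(j)$. Then $A_1=u(0)$ and $A_l\to0$. For any $\sigma\in(0,1]$, (9) and (10) give

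$$A_l-A_{l+1}=\frac{\sum_{j<l}(u(j)-u(l))}{l(l+1)}\le\psi(\sigma)+\frac{\ln4}{l+1}+\frac2{l(l+1)}\sum_{s_i<\sigma}c(s_i).\tag{11}$$

When $\sigma=1$, the first two terms can be omitted because $u_1=0$.

Let $z=2\sqrt{N/\Gamma}$. For $l<zc(1)$ use $\sigma=c^{-1}(l/z)$, and for the remaining $l$ use $\sigma=1$. In both cases, $s_i<\sigma$ means $l>zc(s_i)$. We have

$$\sum_{l>zc(s_i)}\frac1{l(l+1)}\le\frac1{zc(s_i)},\qquad \sum_{1\le l<zc(1)}\psi\big(c^{-1}(l/z)\big)\le z\int_0^1\psi\,dc=\frac{z\Gamma}2,$$

the second because $\psi\circ c^{-1}$ decreases. Summing (11) over $l\ge1$ yields

$$u(0)\le\frac{z\Gamma}2+\frac{2N}z+\ln4\cdot\ln(1+zc(1))=2\sqrt{\Gamma N}+O(\ln N).$$

Thus $\ln(1/E_N)\le\sqrt{\Gamma N}+O(\ln N)$.

*Step 4. A schedule.* Fix $1=\sigma_0>\sigma_1>\dots>\sigma_J>0$ and a positive integer $A$. Write $c_j=c(\sigma_j)$ and $\omega^j=\omega_{\sigma_j}$, and put

$$\Delta_j=\psi(\sigma_j)-\psi(\sigma_{j-1}),\qquad W_j=U^{\omega^j}-U^{\omega^{j-1}},\qquad S=\sum_{j=1}^Jc_j\Delta_j.$$

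By Lemma 5 and the symmetry of $\varphi$,

$$W_j\ge0,\qquad W_j=0\ \text{ on }[\sigma_{j-1},1),\qquad \int W_j\,d\omega^j=\int U^{\omega^j}d(\omega^j-\omega^{j-1})=\Delta_j.\tag{12}$$

Set $\nu_0=0$ and

$$\nu_j=\sum_{i=1}^jc_i(\omega^i-\omega^{i-1})=\sum_{i=1}^{j-1}(c_i-c_{i+1})\omega^i+c_j\omega^j.$$

The second expression shows that $\nu_j$ is positive. For $1\le a\le A$, the measure

$$\nu_{j,a}=(1-a/A)\nu_{j-1}+(a/A)\nu_j$$

is therefore admissible and carried by $[\sigma_j,1]$.

For a large integer $n$, run through the stages $(j,a)$ in lexicographic order. At stage $(j,a)$, use each $n$-node $t$ of $\nu_{j,a}$ exactly $\lceil nW_j(t)/A\rceil$ times.

*Step 5. Accuracy and length.* Let $v$ be the function of Lemma 6 for the current operator $G$. We claim that after stage $(j,a)$,

$$v\le\exp\big(-nU^{\nu_{j,a}}+O(\sqrt n)\big)\quad\text{on }[0,1).\tag{13}$$

Initially $v=1$. During stage $(j,a)$, the potential in (13) increases by $c_jW_j/A$. Each use of a node $t$ multiplies $v(t)$ by $e^{-c(t)}\le e^{-c_j}$, and $v$ never increases. So the bound from the preceding stage gives (13) at the new nodes, and Lemma 6 extends it to $[0,1)$. The number of stages is fixed, so the claim follows. At the end, $v(0)\le\exp(-nS+O(\sqrt n))$.

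The measures $n^{-1}\sum_i\delta_{t_i}$ converge weakly to $\nu_{j,a}$. By (12), stage $(j,a)$ has length

$$\frac{n^2}A\int W_j\,d\nu_{j,a}+o(n^2)=n^2\frac a{A^2}c_j\Delta_j+o(n^2).$$

The total length is $\frac12(1+1/A)Sn^2+o(n^2)$. Since $E_N$ is nonincreasing,

$$\liminf_{N\to\infty}\frac{\ln(1/E_N)}{\sqrt N}\ge\Big(\frac{2S}{1+1/A}\Big)^{1/2}.$$

Finally, let $A\to\infty$ and refine the partition with $\sigma_J\to0$, so that $S\to\Gamma/2$. □

These schedules depend on $N$. One infinite schedule gives strong convergence at the same order.

**Corollary 12.** *There is an infinite schedule, depending only on $\eta,\kappa,q,r$, for which Condition 7 implies*

$$\|x_N-x^*\|\le R\exp\big(-(\tfrac12-o(1))\sqrt{\Gamma N}\big).$$

*Proof.* Concatenate schedules of lengths $2^m$, $m\ge0$, that attain $E_{2^m}$ within a factor of two. Each block starts from an operator $G\le I$, so its bound remains valid by Lemma 4. After $N$ steps, a block of length greater than $N/4$ has been completed. □

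## 4. Optimality Theorem

A *deterministic method* knows $F,x_0,q,r,R$ and has access to $T$ only through evaluations. Each query point and each output is an arbitrary function of the earlier answers. Memory and computation are unrestricted, and no linear span assumption is made.

**Theorem 13.** *Let $F(x)=\eta(x-x_0)$, $\kappa=\eta$, and $0<\eta r\le1/2$. There is $c_*>0$, depending only on $q$ and $\eta r$, with the following properties.*

1. *For every $N\ge1$ there is a dimension $D$ such that, for every deterministic method on $\mathbb R^D$ with $N$ evaluations, some semialgebraic nonexpansive $T$ with $\operatorname{Fix}(T)\neq\emptyset$ satisfies Condition 7 and forces an error of at least $c_*RN^{-7/2}E_N$.*
2. *Let $H$ be separable and infinite-dimensional. For every deterministic method that gives an output after each evaluation, there is one nonexpansive $T$ with $\operatorname{Fix}(T)\neq\emptyset$ that satisfies Condition 7 and forces an error of at least $c_*RN^{-9/2}E_N$ at every $N\ge1$.*

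By translating and rescaling, and by replacing $r$ with $\eta r$, we may assume that $x_0=0$, $R=\eta=1$, and $r\le1/2$. Put

$$\rho(s)=e^{c(s)}=\frac1{1-rs^q}\in[1,2],\qquad \zeta(s)=s^{(q+1)/2}.$$

The point $x=x(rs^q)$ is characterized by $Tx=\rho(s)x$. The next lemma hides such a path so that each answer reveals hardly more than one step of (7).

**Lemma 14.** *Let $N\ge1$ and $0<L\le1$, and put*

$$\gamma=\frac1{20N},\qquad \mu=\frac{\gamma L}{10},\qquad \delta=\frac\mu5\Big(\frac\gamma q\Big)^{5/2}.$$

*There are a Euclidean space $Y$ and a strategy for answering $N$ successive queries $(t_n,y_n)\in[0,1]\times Y$, $\|y_n\|\le\mu$, by vectors $w_n\in Y$, with the following property. For every final guess $\hat y\in Y$, there are a $Y$-valued polynomial $p$ and a nonexpansive semialgebraic $\Phi:\mathbb R\times Y\to Y$ such that*

$$\Phi(L\zeta(t_n),y_n)=w_n,\qquad \Phi(L\zeta(s),p(s))=\rho(s)p(s)\quad(0\le s\le1),\qquad \|\hat y-p(0)\|\ge\tfrac12\delta E_N.$$

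*Both $\max_{[0,1]}\|p\|$ and the $\ell^2$ norm of the coefficients of $p$ are at most $\mu$.*

*Proof.*

*Step 1. The hidden path.* Put $s_*=1-\gamma/q$. Let $G_n^{(d)}$ be defined like $G_n$, but on $\mathbb R^d$, with $k_s$ truncated to $(1,s,\dots,s^{d-1})$. The initial kernels converge uniformly on $[0,s_*]^2$ as $d\to\infty$. All kernels are uniformly bounded there, and the denominators in (7) are at least $4^{-N}$. We may therefore fix $d$ so that

$$G_N^{(d)}(0,0)^{1/2}\ge\tfrac57E_N\quad\text{for every schedule in }(0,s_*]^N.\tag{14}$$

For the rest of this proof, $k_s$ denotes the truncated vector.

Let $Y=\mathbb R^{d+2N+1}$. For a linear isometry $J:\mathbb R^d\to Y$, set $p(s)=\delta Jk_{s_*s}$. We have

$$\sum_j(j+1)^4s_*^{2j}\le24(1-s_*^2)^{-5}\le24(q/\gamma)^5.$$

So the coefficient norm of $p$, and $\|p\|,\|p'\|,\|p''\|$ on $[0,1]$, are at most $\mu$.

For $s>s'$, let $\Delta$ denote the increment from $s'$ to $s$. Elementary estimates give

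$$\rho(s)^2-1\le3s^q,\qquad s^{(q-1)/2}\Delta s\le\Delta\zeta,\qquad \Delta\rho\le2\Delta(s^q)\le4s^{(q-1)/2}\Delta\zeta.$$

Expanding the square of $\Delta(\rho p)=\rho(s)\Delta p+p(s')\Delta\rho$, we obtain

$$\|\Delta(\rho p)\|^2\le\|\Delta p\|^2+(3+16+16)\mu^2(\Delta\zeta)^2\le\|\Delta p\|^2+\tfrac12L^2(\Delta\zeta)^2.\tag{15}$$

*Step 2. The state of the strategy.* The strategy keeps $J$ and a subspace $V$, initially $\{0\}$, that contains all earlier $y_i$ and $w_i$. Consider the pairs $(z_\alpha,w_\alpha)$ of the two kinds

$$\big((L\zeta(t_i),y_i),\,w_i\big)\qquad\text{and}\qquad\big((L\zeta(s),p(s)),\,\rho(s)p(s)\big).$$

We call them earlier pairs and path pairs. We maintain

$$\|w_\alpha\|\le2\mu,\qquad \|w_\alpha-w_{\alpha'}\|\le\|z_\alpha-z_{\alpha'}\|\quad\text{for all }\alpha,\alpha'.\tag{16}$$

This holds initially by (15). Let $Q$ be the orthogonal projection onto $V^\perp$, and let $M=J^*QJ$. Initially $M=I$.

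When a query $(t,y)$ arrives, compose $J$ with an orthogonal map that fixes $V$ pointwise and makes the range of $J$ orthogonal to $Qy$. This is possible because $\dim V^\perp>d$. Then adjoin $y$ to $V$. These operations preserve both (16) and $M$, so we may assume that $y\in V$.

*Step 3. The answer.* Put $z=(L\zeta(t),y)$ and

$$\mathcal W=\{s\in[0,1]:|\zeta(s)-\zeta(t)|\le\gamma\},\qquad \beta=\frac{1-\gamma}{\max_{\mathcal W}\rho},\qquad \theta=\sqrt{1-\beta^2}.$$

Let $X=V+\operatorname{ran}J$, choose a unit vector $\xi\perp X$, and put $D=(I-Q)+\theta Q$. For $u\in X$ define

$$w(u)=Du+\beta\|Qu\|\xi.$$

Then $\|w(u)\|=\|u\|$, and

$$f_\alpha(u):=\|w(u)-w_\alpha\|^2-\|z-z_\alpha\|^2=\|u\|^2-2\langle u,Dw_\alpha\rangle+\|w_\alpha\|^2-\|z-z_\alpha\|^2.$$

Let $u\in X$ minimize $\max_\alpha f_\alpha(u)$, where $\alpha$ runs over the earlier pairs and the path pairs with $s\in\mathcal W$. The answer is $w=w(u)$.

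The index set is compact. The optimality condition thus gives positive weights $\pi_\alpha$ of sum one, on finitely many maximizing indices, such that $u=D\bar w$ with $\bar w=\sum\pi_\alpha w_\alpha$. In particular, $\|w\|\le2\mu$. With $\bar z=\sum\pi_\alpha z_\alpha$, the variance identity gives

$$\max_\alpha f_\alpha(u)=\beta^2\|Q\bar w\|^2-\|z-\bar z\|^2-\tfrac12\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}\big(\|z_\alpha-z_{\alpha'}\|^2-\|w_\alpha-w_{\alpha'}\|^2\big).\tag{17}$$

We show that this is nonpositive. If no path pair has positive weight, then $Q\bar w=0$ and (16) suffices. Otherwise let $\sum'$ denote summation over path pairs, with parameters $s_\alpha$, and put

$$m=\sum\nolimits'\pi_\alpha Qp(s_\alpha),\qquad \bar\rho=\frac{\sum'\pi_\alpha\rho(s_\alpha)}{\sum'\pi_\alpha},\qquad Z=\tfrac12\sum\nolimits'\pi_\alpha\pi_{\alpha'}\big(\zeta(s_\alpha)-\zeta(s_{\alpha'})\big)^2.$$

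Since $y$ and all earlier $y_i$ lie in $V$, we have $\|z-\bar z\|\ge\|m\|$. Moreover,

$$Q\bar w=\bar\rho\,m+e,\qquad e=\sum\nolimits'\pi_\alpha(\rho(s_\alpha)-\bar\rho)Qp(s_\alpha).$$

The Cauchy–Schwarz inequality and $|\Delta\rho|\le4|\Delta\zeta|$ give $\|e\|^2\le16\mu^2Z$. As $\beta\bar\rho\le1-\gamma$,

$$\beta^2\|Q\bar w\|^2\le\big((1-\gamma)\|m\|+\|e\|\big)^2\le\|m\|^2+16\mu^2Z/\gamma.$$

By (15) and (16), the expression (17) is at most $(16\mu^2/\gamma-L^2/2)Z\le0$.

For a path pair with $s\notin\mathcal W$, we have $\|w-w_\alpha\|\le4\mu<L\gamma\le\|z-z_\alpha\|$. Hence adding the pair $(z,w)$ preserves (16).

*Step 4. What the answer reveals.* Adjoin $w$ to $V$, and let $M^+$ be the new value of $M$. If $Qu=0$, then $M^+=M$. Otherwise

$$Qu=QJk,\qquad k=\theta\delta\sum\nolimits'\pi_\alpha\rho(s_\alpha)k_{s_*s_\alpha}.$$

In this case $\|Qw\|^2=\langle Mk,k\rangle$ and $J^*Qw=\theta Mk$, so $M^+=\mathcal U_{k,\beta}(M)$. We claim that in all cases there is $\sigma\in(0,s_*]$ with

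$$M^+\ge(1-6\gamma)^2\,\mathcal U_{k_\sigma,\,1-r\sigma^q}(M).\tag{18}$$

As a function of $\zeta$, the step $rs^q=r\zeta^{2q/(q+1)}$ is $1$-Lipschitz and vanishes at $0$. If $\zeta(t)\le2\gamma$, it follows that $\beta\ge1-4\gamma$. In this case, and also when $M^+=M$, Lemma 4 gives (18) with $\sigma=s_*$.

Suppose now that $\zeta(t)>2\gamma$ and $Qu\ne0$. On $\mathcal W$ we have $\zeta\ge\gamma$. With dots denoting derivatives in $\zeta$,

$$|\dot s|\le\gamma^{-1},\qquad |\ddot s|\le\gamma^{-2},\qquad |\dot\rho|\le4,\qquad |\ddot\rho|\le16+4/\gamma\le\gamma^{-2}.$$

For $P=\rho p$ this gives

$$\|\dot p\|\le\mu/\gamma,\qquad \|\ddot p\|\le2\mu/\gamma^2,\qquad \|\dot P\|\le3\mu/\gamma,\qquad \|\ddot P\|\le6\mu/\gamma^2.$$

Along the path, $f_\alpha(u)$ equals $\|w-P\|^2-\|y-p\|^2-L^2(\zeta-\zeta(t))^2$. Its second derivative in $\zeta$ is at most

$$(18+48+8)\mu^2/\gamma^2-2L^2<0.$$

So only one parameter $s\in\mathcal W$ is maximizing, and $k$ is a multiple of $k_\sigma$ with $\sigma=s_*s$.

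Put $\beta_0=1-r\sigma^q\ge1/2$. Since $s_*^q\ge1-\gamma$ and $\zeta(\mathcal W)$ has length at most $2\gamma$,

$$\beta_0\ge\beta\ge(1-\gamma)(\beta_0-\tfrac52\gamma)\ge(1-6\gamma)\beta_0.$$

Now $M^+=\mathcal U_{k_\sigma,\beta/\beta_0}(\mathcal U_{k_\sigma,\beta_0}(M))$, and Lemma 4 gives (18).

*Step 5. The final guess.* By (18), monotonicity and homogeneity, after $N$ answers we have $M\ge(1-6\gamma)^{2N}G_N^{(d)}$ for some schedule in $(0,s_*]^N$. Here $(1-6\gamma)^N\ge7/10$. Adjoin $\hat y$ to $V$ by the rotation of Step 2, and then fix $J$. By (14),

$$\|\hat y-p(0)\|\ge\|Qp(0)\|=\delta\langle Mk_0,k_0\rangle^{1/2}\ge\tfrac12\delta E_N.$$

The pairs in (16) form the graph of a nonexpansive semialgebraic mapping, and Lemma 3 extends it to $\Phi$. □

*Proof of Theorem 13.* We add one coordinate that encodes the parameter $s$. Put

$$b(s)=(1-rs^q)\frac{3-s}8,\qquad L=\Big(\frac r{32q}\Big)^{1/2}.$$

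The derivative of $s^q(3-s)$ is at least $qs^{q-1}$ on $[0,1]$. Hence $b$ is strictly decreasing, and $|\Delta b|\ge(\Delta s+r\Delta(s^q))/8$. The Cauchy–Schwarz inequality gives $(\Delta\zeta)^2\le q\,\Delta s\,\Delta(s^q)$. Therefore

$$(\Delta b)^2\ge(\Delta s/8)^2+L^2(\Delta\zeta)^2.\tag{19}$$

For $a\in\mathbb R$, let $t(a)\in[0,1]$ be the parameter for which $b(t(a))$ is nearest to $a$.

For part 1, take $Y$ from Lemma 14, and let $\Pi$ be the projection onto its ball of radius $\mu$. Answer a query $(a,y)\in\mathbb R\times Y$ by $((3-t(a))/8,\,w)$, where $w$ is the strategy's answer to $(t(a),\Pi y)$. Let $\hat y$ be the $Y$-component of the output. With the resulting $p$ and $\Phi$, define

$$T(a,y)=\Big(\frac{3-t(a)}8,\ \Phi\big(L\zeta(t(a)),\Pi y\big)\Big).$$

This mapping is semialgebraic, reproduces all the answers, and is nonexpansive by (19).

The polynomial $g=(b,p)$ satisfies $Tg(s)=\rho(s)g(s)$ on $[0,1]$. Thus $g(0)\in\operatorname{Fix}(T)$, $x(rs^q)=g(s)$, and $x^*=g(0)$. Since $|b|\le3/4$ on the unit circle, the coefficient norm of $g$ is at most $1$, so Condition 7 holds. The error is at least $\delta E_N/2$, and $\delta$ is an absolute constant times $Lq^{-5/2}N^{-7/2}$.

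For part 2, apply Lemma 14 for every $N$, with $L_N=L/(2N)$. Denote the resulting objects by the subscript $N$, and identify $H$ with $\mathbb R\oplus\bigoplus_NY_N$. Run all the strategies together, each on its own component. After the $N$th output, fix $p_N$ and $\Phi_N$, and use $\Phi_N$ for all later answers in $Y_N$. All answers are then values of the single mapping

$$T\big(a,(y_N)_N\big)=\Big(\frac{3-t(a)}8,\ \big(\Phi_N(L_N\zeta(t(a)),\Pi_Ny_N)\big)_N\Big).$$

Comparison with the path pair at $t(a)$ bounds the $N$th component by $4\mu_N$, so $T$ maps into $H$. It is nonexpansive because $\sum L_N^2\le L^2$. Its path $(b,p_1,p_2,\dots)$ ends at a fixed point and has squared coefficient norm at most $9/16+\sum\mu_N^2\le1$. The $Y_N$-component of the $N$th error is at least $\delta_NE_N/2$, which gives the stated bound. □

Fix $\eta,\kappa,q,r,R$ and a separable infinite-dimensional $H$. Let $N(\varepsilon)$ be the least number of evaluations of $T$ with which a deterministic method guarantees error at most $\varepsilon R$ on all problems satisfying Condition 7. Let $\Gamma_0$ be the constant (5) with $\kappa$ replaced by $\eta$.

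**Corollary 15.** *As $\varepsilon\to0$,*

$$\frac{1-o(1)}{\Gamma_0}\ln^2\frac1\varepsilon\le N(\varepsilon)\le\frac{1+o(1)}{\Gamma}\ln^2\frac1\varepsilon,\qquad \Gamma\le\Gamma_0\le2\Gamma.$$

*In the best approximation case, $N(\varepsilon)\sim\Gamma^{-1}\ln^2(1/\varepsilon)$, and Algorithm 8 attains this asymptotic count.*

*Proof.* Theorems 10 and 11 give the upper bound. The operator $F(x)=\eta(x-x_0)$ is allowed for every $\kappa\ge\eta$, so Theorems 11 and 13 give the lower bound. The comparison of the constants follows from (5) and (6). □

## 5. The PRH Method and the Matrix Problem

After its constant factors are absorbed into the steps, the PRH method of [1, 5] reads

$$\begin{aligned}\bar x_n&=\gamma_nx_n+(1-\gamma_n)T_{\lambda_n''}x_n,&\qquad \tilde x_n&=\beta_nx_n+(1-\beta_n)T_{\lambda_n'}\bar x_n,\\ \hat x_n&=\theta_n\bar x_n+(1-\theta_n)\tilde x_n,&\qquad x_{n+1}&=\alpha_n\bar x_n+(1-\alpha_n)T_{\lambda_n}\hat x_n,\end{aligned}$$

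with weights in $[0,1]$ and positive steps. Each of Conditions 10 and 12 of [1] implies

$$\limsup_n\alpha_n<1,\qquad \beta_n,\gamma_n\to1,\qquad \lambda_n\to0,\qquad \sum_n\lambda_n=\infty,\qquad \lambda_n',\lambda_n''=O(\lambda_n).\tag{20}$$

**Proposition 16.** *Assume (20) and $F(x^*)\ne0$, and let $e_n=\|x_n-x^*\|$ for the PRH iterates. Then $\liminf_n(e_n+e_{n+1})/\lambda_n>0$. In particular, $\sum_ne_n=\infty$.*

*Proof.* For small $\lambda$, Lemma 1 gives $\|T_\lambda x-x^*+\lambda F(x^*)\|\le\|x-x^*\|$. By (20), each of $\bar x_n,\tilde x_n,\hat x_n$ is then within $e_n+o(\lambda_n)$ of $x^*$. Hence

$$\|x_{n+1}-x^*+(1-\alpha_n)\lambda_nF(x^*)\|\le e_n+o(\lambda_n),$$

and the triangle inequality proves the claim. □

The test problem of [1] is

$$\min\{\tfrac12\|X-C\|_F^2:X\in K\},\qquad K=S_+^m\cap\mathfrak B\ne\emptyset,$$

where $\mathfrak B$ is an entrywise box of symmetric matrices and $C$ need not be symmetric. Here $F(X)=X-C$, and $T=P_{S_+^m}P_{\mathfrak B}$ is nonexpansive with fixed point set $K$.

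By the Tarski–Seidenberg theorem, both projections are semialgebraic, and so is the path $x(\lambda)$. Lemmas 1 and 2 therefore give Condition 7 for some $q,r,R$, without any constraint qualification. The same argument applies whenever $T$ and $F$ are semialgebraic on a Euclidean space. With such $q$ and $r$, Algorithm 8 has the rates of Theorem 11 and Corollary 12.

The experiments of [1] use steps of order $1/\ln n$. If $C\notin K$, Proposition 16 shows that, eventually, one of any two consecutive PRH iterates has error at least a constant multiple of $1/\ln n$. This holds under either parameter condition.

## 6. Conclusions

For problems with a Puiseux regularization path of known order and range, we have determined the dimension-free deterministic complexity. It is asymptotically exact in the best approximation case and known within a factor of two in general. In the best approximation case, a linear prediction with predetermined coefficients, followed by one hybrid steepest-descent step, matches the worst-case error of every adaptive deterministic method up to a power of $N$.

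The results count evaluations in exact arithmetic, and we have not tested the method numerically. The lower bound concerns the whole class in unrestricted dimension, so it does not exclude faster methods for a fixed dimension or for the matrix problem alone. Whether randomization can improve the constant $\Gamma$ remains open.
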